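\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\PA}{\mathbf{P}_{\A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\prob}[1]{\mathbf{Pr}\left[#1\right]}

\title{Gradientless Descent: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GradientLess Descent (GLD) minimizes a function by drawing random points around
its iterate and keeping the best one. Golovin et al.\ showed that it converges
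linearly on monotone transforms of smooth, strongly convex functions, at a rate
governed by the latent dimension $k$ and the condition number $Q$, and that it
tolerates a small perturbation of full rank. We derive this theorem from one
elementary lemma and one application of Markov's inequality. The proof assigns
an objective level to each sampling radius and shows that the radius makes
progress at every point above its level. It needs no geometry of balls and no
case analysis, and it treats the full-rank, low-rank and perturbed settings at
once. It also shows that one radius per iteration suffices, which replaces the
factor $\log(n)\log^2(Q)\log(R/\epsilon)$ in the evaluation bound by
$\log(nQR/\epsilon)$.
\end{abstract}

\section{Introduction}

We study the minimization of a function $f:\R^n\to\R$ that can be evaluated but
not differentiated, and we measure cost by the number of evaluations. One family
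of methods turns differences of values into gradient estimates \cite{NS17}.
Another only compares values, and is therefore unaffected when $f$ is composed
with an increasing function.

The GLD algorithms of Golovin, Karro, Kochanski, Lee, Song and Zhang \cite{GLD}
belong to the second family. Their main theorem (Theorem~1, which summarizes
their Theorems~7 and~14) says that a suitable random step multiplies the
optimality gap by at most $1-\frac1{5nQ}$ with constant probability, and that
GLD-Fast gets from distance $R$ to distance $\epsilon$ in
$\widetilde O(nQ\log(R/\epsilon))$ evaluations. If $f$ depends, up to a small
error, on only $k$ directions, then $n$ improves to $k\log n$. Their proof
inscribes a ball in a sublevel set and bounds its intersection with the sampling
ball through the incomplete beta function. It then develops a Gaussian analogue,
followed by a projection argument and a perturbation argument. The resulting
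estimate needs a radius matched to the current distance from the optimum. The
algorithm therefore sweeps over radii, and a three-case induction tracks whether
the distance is below, inside or above the range of the sweep.

We know of no other proof of this theorem, but related methods have been
analyzed directly from the smoothness inequality. Short proofs of linear
convergence are available when the step length comes from a line search
\cite{SMG13} or is computed from function values \cite{BGR20}. GLD-Fast has
neither aid, since its radii are fixed in advance. The expected-decrease
inequality of \cite[Lemma~3.5]{BGR20} has a rank-$k$ Gaussian version
\cite[Lemma~3.1]{EBZS26}, used there to find stationary points. The $(1+1)$
evolution strategy, which adapts its radius, converges linearly
\cite{MFSA22,He26}; those proofs use a Lyapunov function of both the gap and the
radius. Other comparison methods also attain linear rates \cite{SKM21}, and
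recently accelerated ones \cite{Lob26}. Our subject is the theorem about GLD
itself, and we claim no new rate for comparison-based optimization in general.

\subsection{Our contributions}

Instead of finding the right radius for a given point, we find the points that
are right for a given radius. Let $\beta$ be the smoothness constant. A Gaussian
step of radius $r$ pays about $\gamma=\beta kr^2/2$ for curvature. At
\emph{every} point whose gap is at least $5kQ\gamma$, the step gains $\gamma$
with constant probability (Lemma~\ref{lem:step}). This condition is one-sided,
and when it fails the radius has already done its job. Halving $r$ divides the
level $5kQ\gamma$ by four, so $15kQ$ gains lead from each level to the next.
These two observations prove the following theorem.

\begin{theorem}[Convergence of GLD: Informal Summary of Theorem~\ref{thm:decay}
and Corollary~\ref{cor:fast}]\label{thm:main}
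Let $f$ be a monotone transform of $F(x)=g(\A^\top x)+h(x)$, where $\A$ has $k$
orthonormal columns, $g$ has condition number $Q$, and $h$ is sufficiently
small. The case $k=n$, $h=0$ is included. With probability at least
$\frac1{15}$, a Gaussian sample $y$ of suitable variance centered at $x$
satisfies
\[
F(y)-F(x^*)\le\Big(1-\frac1{5kQ}\Big)\big(F(x)-F(x^*)\big).
\]
With probability at least $1-\eta$, GLD-Fast finds $x_T$ with
$\|\A^\top(x_T-x^*)\|\le\epsilon$ in $O\big((kQ+\log(L/\eta))\,L\big)$
evaluations. Here $L=O(\log(QR/\epsilon))$ if $k$ is known, and
$L=O(\log(nQR/\epsilon))$ if it is not.
\end{theorem}

The whole proof consists of Appendices~\ref{app:step} and~\ref{app:conv}.
Table~\ref{tab:compare} compares the bounds with the original ones. We add two
results that the proof does not use. Theorem~\ref{thm:ball} recovers the success
probability $\frac14$ stated in \cite{GLD} for sampling from a ball.
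Proposition~\ref{prop:lower} shows that the epoch length must grow as
$\epsilon\to0$, a dependence that the phrase ``with high probability'' leaves
implicit in \cite{GLD}.

\begin{table}[t]
\caption{Guarantees for GLD-Fast when $|h|\le\delta$. The evaluation counts omit
constants and, in both columns, the cost of a union bound over epochs.}
\label{tab:compare}
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \cite{GLD} & This paper\\ \hline
Evaluations, full rank & $nQ\log^2(Q)\log(R/\epsilon)$ & $nQ\log(QR/\epsilon)$\\ \hline
Evaluations, unknown rank $k$ & $kQ\log(n)\log^2(Q)\log(R/\epsilon)$
 & $kQ\log(nQR/\epsilon)$\\ \hline
Contraction under perturbation & $1-1/(10kQ)$ & $1-1/(5kQ)$\\ \hline
Smallest target gap & $60kQ\delta$ & $40kQ\delta$\\ \hline
\end{tabular}
\end{table}

The tools are not new. Lemma~\ref{lem:step} is a constant-probability relative
of the inequalities in \cite{BGR20,EBZS26} and \cite[Lemma~1]{He26}. It borrows
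from \cite{GLD} the projection of the Gaussian and the use of Markov's
inequality on all coordinates but one. Counting successful steps between
halvings of the step size is familiar from direct search with a
sufficient-decrease test; see \cite{KR14}, which is the closest in outline, and
\cite{GRVZ15} for random directions. The exponential potential is standard in
drift analysis \cite{Haj82}. What we contribute is the observation that this
count works under a fixed schedule, with no decrease test, and yields every part
of the GLD theorem.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, and logarithms inside $O(\cdot)$ are taken to be at least
$1$. Objectives are defined on all of $\R^n$, as Gaussian sampling requires.

\begin{definition}
A differentiable $g:\R^k\to\R$ is $\alpha$-strongly convex and $\beta$-smooth,
where $0<\alpha\le\beta$, if for all $w,v$,
\[
\tfrac\alpha2\|v\|^2\le g(w+v)-g(w)-\langle\nabla g(w),v\rangle\le\tfrac\beta2\|v\|^2 .
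\]
We write $Q=\beta/\alpha$. Enlarging $\beta$ lets any upper bound on the
condition number serve as $Q$.
\end{definition}

\begin{definition}[The objective]
Throughout, $f=\varphi\circ F$ with $\varphi$ strictly increasing and
\[
F(x)=g(\A^\top x)+h(x).
\]
Here $g$ is as above, $\A\in\R^{n\times k}$ has orthonormal columns, and $h$ is
measurable with $|h|\le\delta$. We fix a minimizer $x^*$ of $f$, put
$\PA=\A\A^\top$, and define the gap and the distance
\[
\Delta(x)=F(x)-F(x^*),\qquad d(x)=\|\PA(x-x^*)\|=\|\A^\top(x-x^*)\| .
\]
\end{definition}

Functions of $\PA x$ are the same as functions of $\A^\top x$, so this is the
model of \cite{GLD}, except that $h$ need not be convex. As in Section~3 of
\cite{GLD}, gaps are measured before $\varphi$ is applied, because an arbitrary
$\varphi$ preserves neither gaps nor their ratios. The algorithms only compare
values and run identically on $f$ and $F$, so $\varphi$ plays no further role.

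We record the standard consequences of these definitions. Add a constant so that
$g$ has minimum $0$, attained at $w^*$, and let $\rho=\|w-w^*\|$. Expanding $g$
at $w^*$ and at $w$ gives the first two statements below, and the third follows
from the second by the AM--GM inequality:
\begin{equation}\label{eq:standard}
\tfrac\alpha2\rho^2\le g(w)\le\tfrac\beta2\rho^2,\qquad
\rho\|\nabla g(w)\|\ge g(w)+\tfrac\alpha2\rho^2,\qquad
\|\nabla g(w)\|^2\ge2\alpha g(w).
\end{equation}
Since $|F(x^*)|\le\delta$, we have
\begin{equation}\label{eq:close}
|\Delta(x)-g(\A^\top x)|\le2\delta .
\end{equation}
In particular $\|\A^\top x^*-w^*\|^2\le4\delta/\alpha$. Together with
$\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, these bounds convert between gap and distance:
\begin{equation}\label{eq:convert}
\tfrac\alpha4d(x)^2-4\delta\le\Delta(x)\le\beta d(x)^2+6Q\delta .
\end{equation}

\section{Analysis of Descent Steps}\label{sec:steps}

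A \emph{sample of radius $r$} at $x$ is a point $y\sim\cN(x,r^2\I_n)$. Drawing
it requires no knowledge of $\A$. This section bounds the progress made by one
sample.

\subsection{Step Size and Low Rank Structure}

The lemma below puts no upper bound on $\Delta(x)$. This is why we never have to
match the radius to the iterate.

\begin{lemma}\label{lem:step}
Let $r>0$ and $\gamma=\beta kr^2/2$. If $\gamma\ge2\delta$ and
$\Delta(x)\ge5kQ\gamma$, then a sample $y$ of radius $r$ at $x$ satisfies
$\Delta(y)\le\Delta(x)-\gamma$ with probability at least $\frac1{15}$.
\end{lemma}

The equality case $\Delta(x)=5kQ\gamma$ is the first assertion of
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:decay}
Suppose that $\Delta(x)>0$ and $\Delta(x)\ge10kQ\delta$, and let
$r^2=2\Delta(x)/(5\beta k^2Q)$. With probability at least $\frac1{15}$, a sample
$y$ of radius $r$ at $x$ satisfies $\Delta(y)\le(1-\frac1{5kQ})\Delta(x)$.
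\end{theorem}

\subsection{Ball Sampling}

Theorem~7 of \cite{GLD} states the one-step bound for the uniform distribution
on a ball, with a radius taken from a dyadic grid. That form also follows from
smoothness.

\begin{theorem}\label{thm:ball}
Let $k=n$ and $h=0$, and suppose $0<C_1\le\frac3{5Q}\|x-x^*\|\le C_2$. Each of
the grids $\{2^iC_1\}$ and $\{2^{-i}C_2\}$, with
$0\le i\le\lceil\log_2(C_2/C_1)\rceil$, contains an $r$ for which a uniform
point $y$ of the ball of radius $r/\sqrt n$ about $x$ satisfies
$\Delta(y)\le(1-\frac1{5nQ})\Delta(x)$ with probability at least $\frac14$.
\end{theorem}

We have rounded the index range up, since the range $0\le i<\log(C_2/C_1)$
printed in \cite{GLD} is empty when $C_1=C_2$.

\section{Gradientless Algorithms}\label{sec:algs}

An iteration of GLD draws a fresh sample at the current point for each radius in
a prescribed finite list. It moves to the best sample if that improves $f$, and
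otherwise stays put. Extra radii cannot harm our argument, so one theorem covers
every version of the algorithm.

\begin{theorem}\label{thm:conv}
Let $R\ge d(x_0)$ and $\epsilon>0$, and suppose that $\tau=\alpha\epsilon^2/5$
satisfies $40kQ\delta\le\tau\le\beta R^2$. Let
\[
r_0\ge\frac R{k\sqrt Q},\qquad r_j=2^{-j}r_0,\qquad
L\ge\log_2\frac{4kQr_0}{\epsilon}.
\]
Run GLD for $L$ consecutive blocks of at least $H$ iterations each, with $r_j$
on the list throughout block $j$, for $j=1,\dots,L$. With probability at least
$1-Le^{11kQ-H/30}$, the final point $x$ satisfies $\Delta(x)\le\tau$ and
$d(x)\le\epsilon$.
\end{theorem}

The condition $\tau\le\beta R^2$ holds whenever $\epsilon\le R$. The condition
$\tau\ge40kQ\delta$ is what ``sufficiently small $h$'' means. It corresponds to
the requirement in \cite{GLD} that the target accuracy exceed $60kQ\delta$. That
requirement has to be read as one on the gap, since rescaling $F$ changes
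$\delta$ but changes no distance.

\subsection{Gradientless Descent with Fast Binary Search}

Algorithm~\ref{alg:fast} is GLD-Fast \cite[Algorithm~2]{GLD}, written in epochs,
with the scale of the Gaussian absorbed into $r_0$. When $K=0$ it draws one
sample per iteration and halves the radius after each epoch.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\caption{GLD-Fast}\label{alg:fast}
\Input{objective $f$, start $x_0$, radius $r_0$, number of epochs $L$,
epoch length $H$, sweep width $K\ge0$}
$x\gets x_0$\;
\For{$j=1,\dots,L$}{
  \For{$t=1,\dots,H$}{
    Draw a sample $y_i$ of radius $2^{-(j+i)}r_0$ at $x$ for each $i=-K,\dots,K$\;
    Replace $x$ by the best $y_i$ if this lowers $f$\;
  }
}
\Return{$x$}
\end{algorithm}

\begin{corollary}\label{cor:fast}
Let $R,\epsilon,\tau$ be as in Theorem~\ref{thm:conv} and let $0<\eta<1$. Given
a budget of $T$ iterations, run Algorithm~\ref{alg:fast} with any $K\ge0$, with
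$H=\lfloor T/L\rfloor$, and with
\begin{align*}
r_0&=R/(k\sqrt Q), & L&=\lceil\log_2(4\sqrt QR/\epsilon)\rceil
 &&\text{if $k$ is known (for instance $k=n$),}\\
r_0&=R/\sqrt Q, & L&=\lceil\log_2(4n\sqrt QR/\epsilon)\rceil
 &&\text{otherwise.}
\end{align*}
If $T\ge L\lceil330kQ+30\ln(L/\eta)\rceil$, then with probability at least
$1-\eta$ the output $x_T$ satisfies $\Delta(x_T)\le\tau$ and
$\|\PA(x_T-x^*)\|\le\epsilon$. At most $(2K+1)T+1$ evaluations are made.
\end{corollary}

Taking $K=0$ completes Theorem~\ref{thm:main}. In the second setting the
algorithm is not told $k$, which enters only through the size of the budget that
suffices. The budget is an input in \cite{GLD} as well.

The wider sweep and longer epochs of \cite{GLD} are covered too. Let $k=n$,
$\epsilon\le R/2$ and $K=\lceil\log_2(4\sqrt Q)\rceil$, and run
$M=\lceil\log_2(R/\epsilon)\rceil$ epochs of length $(K+1)H$. The last epoch
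splits into blocks for $r_M,\dots,r_{M+K}$, and $M+K\ge L$. So
Theorem~\ref{thm:conv} applies, at a cost of $O(H\log^2(Q)\log(R/\epsilon))$
evaluations. For $H=\Theta(nQ)$ this is the original count.

\subsection{Lower Bounds}

The term $\ln(L/\eta)$ in the epoch length pays for the success of all $L$
epochs, which the induction in \cite{GLD} also requires. For constant $\eta$ it
is $O(kQ)$ unless $nQR/\epsilon$ is doubly exponential in $kQ$. No analysis of
GLD-Fast can remove the dependence on $\epsilon$ altogether.

\begin{proposition}\label{prop:lower}
Let $f(x)=\|x\|^2$ and $x_0\ne0$. Fix $r_0$, $H$ and $K$, and run
Algorithm~\ref{alg:fast} with infinitely many epochs. The probability that some
iterate has norm at most $\epsilon$ tends to $0$ as $\epsilon\to0$.
\end{proposition}

\section{Conclusion}

The convergence of GLD rests on one fact: a fixed radius gains a fixed amount,
with constant probability, until the gap falls below a level determined by that
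radius. The latent dimension enters as the dimension of a projected Gaussian,
and a perturbation costs at most $2\delta$ per step. The sweep over radii may
help in practice, but the guarantee does not depend on it.

\appendix

\section{Proofs of Section~\ref{sec:steps}}

\subsection{Gaussian Steps}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $w=\A^\top x$. By \eqref{eq:close},
$g(w)\ge5kQ\gamma-2\delta\ge4kQ\gamma$, so \eqref{eq:standard} gives
\[
r^2\|\nabla g(w)\|^2\ge8\beta kr^2\gamma=(4\gamma)^2 .
\]
We have $\A^\top y=w+rz$ with $z\sim\cN(0,\I_k)$. Choose orthonormal coordinates
whose first axis points along $-\nabla g(w)$. The events
\[
1\le z_1\le2\qquad\text{and}\qquad z_2^2+\dots+z_k^2\le2(k-1)
\]
are independent. The first has probability $0.1359\ldots>\frac2{15}$. The second
has probability at least $\frac12$ by Markov's inequality (it is certain if
$k=1$). When both occur, $\|z\|^2\le2kz_1$, and smoothness gives
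\[
g(w+rz)-g(w)\le-4\gamma z_1+\frac\gamma k\|z\|^2\le-2\gamma z_1\le-2\gamma .
\]
Adding $h(y)-h(x)\le2\delta\le\gamma$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Here $\gamma=\Delta(x)/(5kQ)\ge2\delta$, so Lemma~\ref{lem:step} applies.
\end{proof}

\subsection{Uniform Steps}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Write $\Delta=\Delta(x)$, $d=d(x)$, $G=\|\nabla F(x)\|$ and $y=x+ru/\sqrt n$,
where $u$ is uniform in the unit ball. The component $u_1$ of $u$ along
$-\nabla F(x)$ has density $(1-t^2)^{(n-1)/2}/(2W)$ on $(-1,1)$, where
\[
W=\int_0^{\pi/2}\cos^n\theta\,d\theta
\ge\int_0^{\pi/(2\sqrt n)}\cos(\sqrt n\,\theta)\,d\theta=\frac1{\sqrt n}.
\]
To compare the integrands, note that they agree at $0$ and that their
logarithmic derivatives satisfy $-n\tan\theta\ge-\sqrt n\tan(\sqrt n\,\theta)$,
by convexity of $\tan$. The density is thus symmetric and at most $\sqrt n/2$,
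so $u_1\ge1/(2\sqrt n)$ with probability at least $\frac14$. On this event,
smoothness gives $F(x)-F(y)\ge r(G-\beta r)/(2n)$. It therefore suffices to find
a grid point in the interval
\[
S=\{r:\ r(G-\beta r)\ge2\Delta/(5Q)\}.
\]
If $G/(3\beta)\le r\le2G/(3\beta)$, then
$r(G-\beta r)\ge2G^2/(9\beta)\ge4\Delta/(9Q)$ by \eqref{eq:standard}. Hence $S$
meets every grid $\{2^iC:i\in\mathbb Z\}$ with $C>0$. Also $s=3d/(5Q)$ lies in
$S$, because \eqref{eq:standard} gives
\[
s(G-\beta s)=\frac3{5Q}\Big(Gd-\frac{3\alpha d^2}5\Big)
\ge\frac3{5Q}\Big(\Delta-\frac{\alpha d^2}{10}\Big)\ge\frac{12\Delta}{25Q}.
\]
Being an interval, $S$ contains either the largest grid point that is at most $s$
or the smallest that is at least $s$. For $C=C_1$ and for $C=C_2$, both of these
lie in the stated range, since $C_1\le s\le C_2$.
\end{proof}

\section{Proofs of Section~\ref{sec:algs}}

\subsection{Convergence}\label{app:conv}

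\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Give the radius $r_j$ the gain $\gamma_j=\beta kr_j^2/2$ and the level
\[
\lambda_j=5kQ\gamma_j=\tfrac52\alpha(kQr_j)^2=4^{-j}\lambda_0 .
\]
The hypotheses give $\lambda_0\ge\frac52\beta R^2>\tau\ge\lambda_L$, and
\eqref{eq:convert} gives $\Delta(x_0)\le\beta R^2+\tau\le\lambda_0$. Let $J\le L$
be the first index with $\lambda_J\le\tau$. Then
$\lambda_J>\tau/4\ge10kQ\delta$, so $\gamma_j\ge2\delta$ for all $j\le J$.

Suppose that block $j\le J$ starts with $\Delta\le\lambda_{j-1}=4\lambda_j$, and
condition on the run up to that time. Put
\[
V(x)=2^{(\Delta(x)-\lambda_j)/\gamma_j}\cdot\mathbf 1\{\Delta(x)>\lambda_j\}.
\]
At the start of the block, $V\le2^{15kQ}$. No iteration increases $V$. By
Lemma~\ref{lem:step}, each iteration at least halves $V$ with conditional
probability at least $\frac1{15}$. Since $V>1$ whenever $\Delta>\lambda_j$,
Markov's inequality shows that at the end of the block
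\[
\prob{\Delta>\lambda_j}\le\mathbf E[V]
\le2^{15kQ}\big(1-\tfrac1{30}\big)^H\le e^{11kQ-H/30}.
\]
Sum this bound over the first block to end above its level. With probability at
least $1-Le^{11kQ-H/30}$, we have $\Delta\le\lambda_J\le\tau$ from the end of
block $J$ onward. Then \eqref{eq:convert} gives
$\alpha d^2\le4\tau+16\delta\le5\tau=\alpha\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Since $1\le k\le n$, both choices of $(r_0,L)$ satisfy the hypotheses of
Theorem~\ref{thm:conv}, with the epochs as blocks. The assumption on $T$ gives
$H\ge330kQ+30\ln(L/\eta)$, that is, $Le^{11kQ-H/30}\le\eta$.
\end{proof}

\subsection{Epochs of Fixed Length}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
It suffices to show that the event $E=\{\inf_t\|x_t\|>0\}$ has probability one.
Each radius is used for at most $m=(2K+1)H$ trial steps. These have the form
$rz$, with independent $z\sim\cN(0,\I_n)$.

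Condition on the history $\mathcal F_t$ up to iteration $t$, and let
$a=\|x_t\|$, which is positive almost surely. For $i\ge0$, each of the intervals
$(2^ia,2^{i+1}a]$ and $(2^{-i-1}a,2^{-i}a]$ contains at most one radius.
Consider the event that, for every $i\ge0$, all future trial steps with radius
in the first interval have $\|z\|>2^{1-i}$, and all those with radius in the
second have $\|z\|\le(3/2)^i/(8m)$. Its probability is at least
\[
p=\prod_{i\ge0}\prob{\|z\|>2^{1-i}}^m\,\prob{\|z\|\le(3/2)^i/(8m)}^m .
\]
This number depends on neither $t$ nor $a$. It is positive, because every factor
is positive and the complementary probabilities are summable, by
$\prob{\|z\|\le s}\le s$ and $\prob{\|z\|>s}\le n/s^2$.

On this event, steps of the first kind are longer than $2a$. They are all
rejected, since the iterates have norm at most $a$ from time $t$ on. Steps of
the second kind have total length at most $\frac a8\sum_{i\ge0}(3/4)^i=\frac a2$.
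So all later iterates have norm at least $a/2$, and
$\prob{E\mid\mathcal F_t}\ge p$ for every $t$. L\'evy's zero--one law states
that $\prob{E\mid\mathcal F_t}\to\mathbf 1_E$ almost surely for any event $E$
determined by the whole run. Hence $\prob{E}=1$.
\end{proof}

\end{document}
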